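# Sparse Networks of Skewed Stable Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardi, Petrella and Stolfi (2017) use projectional quantiles to fit sparse stable models, with Gaussian graphical models as their benchmark. This paper determines what conditional independence means for stable laws without symmetry, and shows how to learn it. Consider a nondegenerate $\alpha$-stable vector with $0<\alpha<2$ and $\alpha\ne1$, and suppose that no linear combination of the conditioning variables is totally skewed. We prove that two groups of variables are conditionally independent exactly when an invertible linear map separates the vector into two independent parts, each omitting one group. The spectral measure is otherwise arbitrary, and the conditioning vector may have any dimension. For $\alpha<1$ the restriction on skewness cannot be dropped. When it holds for the whole vector, we describe all the conditional independence graphs that occur. Given a degree bound $\Delta$ and a lower bound $\omega$ on the edge strengths, projectional quantiles recover such a graph on $m$ nodes from $O_\alpha(\Delta^3\omega^{-2}\log m)$ observations.

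## 1 Introduction

High-dimensional inference usually rests on the belief that each variable interacts directly with only a few others. For Gaussian data this belief has an exact expression: zeros of the precision matrix are conditional independences, and they can be estimated by penalised likelihood (Friedman et al., 2008). Stable laws are a natural replacement for the Gaussian when data are heavy-tailed and skewed. However, they have no covariance matrix and, in general, no tractable density.

Bernardi et al. (2017) avoid both obstacles. They extend the method of simulated quantiles of Dominicy and Veredas (2013) using the projectional quantiles of Kong and Mizera (2012), penalise the scale matrix of an elliptical stable law, and build a financial network. Their programme raises a prior question. Which stable laws have a sparse network of conditional dependence, and can projectional quantiles find it?

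Several works bear on this question. Zero partial correlation does not give conditional independence in non-Gaussian elliptical laws; see Baba et al. (2004). Adler et al. (1990) give necessary conditions for a symmetric stable process to be Markov. Dombry and Eyi-Minko (2014), who classify stationary max-stable Markov processes, note that the stable counterpart was unresolved. Papastathopoulos and Strokorb (2016) prove a rigidity theorem for max-stable vectors with positive continuous densities. Misra and Kuruoglu (2016) construct stable graphical models from linear equations with independent noise. Engelke et al. (2024) find no evident characterisation of conditional independence for a Lévy process at a fixed time, and condition on whole paths instead. Brück et al. (2026) estimate graphs in that pathwise sense.

This paper characterises ordinary conditional independence for stable vectors with $\alpha\neq1$, provided that no combination of the conditioning variables is totally skewed. It always comes from independence after a linear change of variables. Thus linear equations with independent, possibly vector-valued, noise are the only way to obtain a sparse network in this class.

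The difficulty lies in skewness combined with conditioning on several variables. Under symmetry a short positivity argument suffices (Remark 7). The skewed case cannot simply be reduced to it, because symmetrisation can destroy conditional independence (Example 10). For $\alpha<1$ we use an asymptotic analysis at a generic high frequency. For $\alpha>1$ a high-frequency limit removes part of the spectral measure, and a maximum principle for conditional characteristic functions then lowers the dimension of the conditioning vector.

Section 2 states the characterisation. Section 3 turns it into a quantile criterion and a sparse estimator. Section 4 gives examples, Section 5 treats networks and random fields, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Conditional independence in stable laws

### 2.1 Blocks

Throughout, $\alpha\in(0,1)\cup(1,2)$, and $\mathbf Y\in\mathbb R^m$ is $\alpha$-stable. After a shift, which affects none of our statements, its characteristic function is $\varphi=e^{-\psi}$, where
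$$
\psi(\xi)=\int\kappa(\xi'h)\,\Lambda(dh),\qquad \kappa(x)=|x|^\alpha\Big(1-i\tan\tfrac{\pi\alpha}2\,\operatorname{sgn}x\Big).
$$
The spectral measure $\Lambda$ is a finite measure on the unit sphere. We assume that $\mathbf Y$ is *nondegenerate*, meaning that $\operatorname{supp}\Lambda$ spans $\mathbb R^m$. Then
$$
\Psi(\xi):=\operatorname{Re}\psi(\xi)=\int|\xi'h|^\alpha\Lambda(dh)=\int(1-\cos\xi'h)\,\nu(dh)
$$
is comparable to $|\xi|^\alpha$, and $\mathbf Y$ has a smooth density. Here $\nu$ is the Lévy measure, which in polar coordinates is a multiple of $r^{-1-\alpha}dr\,\Lambda$.

Linear images of $\mathbf Y$ are independent exactly when $\Lambda$-almost every $h$ is annihilated by all but at most one of the linear maps (Samorodnitsky and Taqqu, 1994, Section 3.5).

**Definition 1.** A *splitting* is a decomposition $\mathbb R^m=\bigoplus_lE_l$ into nonzero subspaces with $\operatorname{supp}\Lambda\subset\bigcup_lE_l$. The members of the finest splitting are the *blocks*. Let $P_l$ be the projection onto the block $E_l$ along the others. The *footprint* of $E_l$ is $F_l=\{i:P_le_i\neq0\}$.

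The finest splitting exists and is unique, because the nonzero intersections of the members of two splittings form a splitting. The vectors $P_l\mathbf Y$ are independent, and $P_l\mathbf Y$ is a function of the coordinates in $F_l$.

**Definition 2.** The subvector $\mathbf Y_C$ is *two-sided* if no nontrivial combination $u'\mathbf Y_C$ has skewness parameter $\pm1$. Equivalently, $u'h_C$ takes both signs on $\operatorname{supp}\Lambda$ for every $u\ne0$.

In financial terms, every portfolio of the assets in $C$ has two heavy tails, however unequal. The empty subvector is two-sided.

### 2.2 The characterisation

Let $\tilde{\mathbf Y}$ be the difference of two independent copies of $\mathbf Y$.

**Theorem 3.** *Let $\mathbf Y$ be nondegenerate and $\alpha$-stable, with $0<\alpha<2$ and $\alpha\neq1$. Let $A,B,C$ partition $\{1,\dots,m\}$, with $A$ and $B$ nonempty and $\mathbf Y_C$ two-sided. The following are equivalent.*

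*(i) $\mathbf Y_A$ and $\mathbf Y_B$ are conditionally independent given $\mathbf Y_C$.*

*(ii) There is an invertible linear transform $(U,V)$ of $\mathbf Y$ in which $U$ and $V$ are independent, $U$ involves only $(\mathbf Y_A,\mathbf Y_C)$, and $V$ involves only $(\mathbf Y_B,\mathbf Y_C)$.*

*(iii) No footprint meets both $A$ and $B$.*

*(iv) $\tilde{\mathbf Y}_A$ and $\tilde{\mathbf Y}_B$ are conditionally independent given $\tilde{\mathbf Y}_C$.*

*Proof.* See Appendix A.4.

**Remark 4.** Subvectors of stable vectors are stable, so the theorem also covers statements that leave some variables out. By (iii), within the two-sided class conditional independence depends only on the lines along which jumps occur. It does not depend on the intensities or signs of the jumps, or on $\alpha$.

## 3 Recovering sparsity

The *network* of $\mathbf Y$ joins $i$ and $j$ unless $Y_i$ and $Y_j$ are conditionally independent given the other coordinates. If $\mathbf Y$ is two-sided, Theorem 3 shows that $i$ and $j$ are joined exactly when they share a footprint.

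### 3.1 An edge coefficient

**Definition 5.** For distinct $i,j\in S\subset\{1,\dots,m\}$, let $\xi\in\mathbb R^S$ have density proportional to $e^{-\Psi}$ on $\mathbb R^S$, and put
$$
\theta^S_{ij}=\frac{\operatorname{Cov}(\xi_i^2,\xi_j^2)}{\mathbb E\xi_i^2\;\mathbb E\xi_j^2}.
$$
We write $\theta_{ij}$ when $S=\{1,\dots,m\}$.

For a Gaussian law the same definition gives twice the squared partial correlation.

Let $q(u)$ be the median of $|u'\tilde{\mathbf Y}|$, which is the projectional quantile of $\tilde{\mathbf Y}$ at level $3/4$. It is a constant multiple of $\Psi(u)^{1/\alpha}$. With $d=|S|$ and $\gamma=1/\alpha$, polar coordinates give
$$
1+\theta^S_{ij}=c_d(\gamma)\,
\frac{\int u_i^2u_j^2\,q^{-d-4}\ \int q^{-d}}{\int u_i^2\,q^{-d-2}\ \int u_j^2\,q^{-d-2}},
\qquad
c_d(\gamma)=\frac{\Gamma((d+4)\gamma)\,\Gamma(d\gamma)}{\Gamma((d+2)\gamma)^2},\tag{1}
$$
where the integrals run over the unit sphere of $\mathbb R^S$.

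**Theorem 6.** *We have $\theta_{ij}\ge0$, with equality exactly when no footprint contains both $i$ and $j$. If $\mathbf Y$ is two-sided, its edges are therefore the pairs with $\theta_{ij}>0$.*

*Proof.* See Appendix A.5.

**Remark 7.** If $\mathbf Y$ is symmetric with density $p$, then $p/p(0)$ is the characteristic function of $\xi$. Conditional independence at $y_C=0$ then makes $\xi_A$ and $\xi_B$ independent, and Theorem 6 gives (iii). This argument has no skewed version, since $\varphi$ is then complex.

### 3.2 Algorithm

Take $n$ independent observations, with $n$ divisible by 4, and form $n/2$ differences of disjoint pairs. Let $\hat q(u)$ be the sample version of $q(u)$. Add the first coordinates of the differences in disjoint pairs, and let $\hat q_+$ be the median absolute value of these sums. Set
$$
\hat\gamma=\max\{1/2,\ \log_2(\hat q_+/\hat q(e_1))\},
$$
and define $\hat\theta^S_{ij}$ by inserting $\hat q$ and $\hat\gamma$ in (1).

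Fix an integer $\Delta\ge1$ and $\omega\in(0,1]$. A set $N$ with $i\notin N$ and $|N|\le\Delta$ is *admissible* for $i$ if
$$
\log\big(1+\hat\theta_{ij}^{\{i\}\cup N\cup T}\big)<\omega/2
$$
for all $T$ disjoint from $N\cup\{i\}$ with $|T|\le\Delta$, and all $j\in T$. Estimate the neighbourhood of $i$ by a smallest admissible set. This search is modelled on the Gaussian procedure of Misra et al. (2020). It requires $m^{O(\Delta)}$ integrals over spheres of dimension at most $2\Delta$.

**Theorem 8.** *Let $\mathbf Y$ be nondegenerate, two-sided and $\alpha$-stable with $\alpha\ne1$. Suppose its network has degree at most $\Delta$, and $\log(1+\theta_{ij})\ge\omega$ on every edge. There is a constant $C_\alpha$, depending only on $\alpha$, such that the network is recovered exactly with probability at least $1-\delta$ whenever*
$$
n\ge C_\alpha\,\Delta^2\omega^{-2}\big(\Delta\log m+\log(1/\delta)\big).
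$$

*Proof.* See Appendix A.5.

The estimator uses neither $\alpha$ nor a model for $\Lambda$. The bound involves no condition number.

## 4 Examples

**Example 9.** If $\Lambda$ has a nonzero absolutely continuous part, there is only one block. A two-sided law of this kind has the complete graph as its network. This includes every elliptical stable law, whatever zeros its scale matrix or the inverse may have.

**Example 10.** Let $\alpha<1$, and let $Y_2>0$ have Laplace transform $e^{-\lambda^\alpha}$. Put $Y_1=\zeta_1Y_2$ and $Y_3=\zeta_3Y_2$, where $\zeta_1,\zeta_3$ are standard Cauchy and $\zeta_1,\zeta_3,Y_2$ are independent. Then
$$
\varphi(\xi)=\exp\{-(|\xi_1|+|\xi_3|-i\xi_2)^\alpha\},
$$
so $\mathbf Y$ is $\alpha$-stable, and $Y_1,Y_3$ are conditionally independent given $Y_2$. The Lévy measure has a density on a half-space, so there is only one block. Thus (i) holds while (ii)–(iv) fail. For $\alpha<1$, two-sidedness cannot be removed from Theorem 3.

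## 5 Application to networks and random fields

Every graph is the network of some Gaussian vector. Stable networks are much more constrained.

**Corollary 11.** *A graph on $\{1,\dots,m\}$ is the network of a nondegenerate two-sided $\alpha$-stable vector, $\alpha\ne1$, exactly when it is the union of complete graphs on sets $D_1,\dots,D_m$ with $i\in D_i$. In particular, such a network has at most $m$ edges if it has no triangles.*

For instance, the $2\times3$ grid cannot occur.

**Corollary 12.** *Let $(Y_t)_{t\in\mathbb Z^D}$ be a stationary $\alpha$-stable field, $\alpha\ne1$, with nondegenerate finite-dimensional laws. Let $N\not\ni0$ be finite and $\mathbf Y_N$ two-sided. Suppose that, given $\mathbf Y_N$, the variable $Y_0$ is independent of all remaining variables. Then there is a finitely supported $c\neq0$ such that the variables $\sum_sc_sY_{t+s}$ are i.i.d., and any two points in the support of $c$ differ by an element of $N\cup\{0\}$.*

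*Proofs.* See Appendix A.6.

Under these assumptions, a stationary stable Markov chain of order $p$ satisfies an autoregression of order at most $p$, possibly noncausal, with i.i.d. noise.

## 6 Conclusion

For two-sided stable laws with $\alpha\neq1$, conditional independence is a linear property of the jump directions. Such a law has a sparse network exactly when it separates into independent blocks whose footprints cover few pairs of variables. Projectional quantiles recover this network without a likelihood or moments. We have not settled skewed laws with $\alpha=1$, or conditioning vectors with a totally skewed projection. Example 10 shows that the latter case has a different answer when $\alpha<1$.

## Appendix A. Proofs of the main results

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Sign changes

Let $\mathcal G$ be the finite group of maps $\sum_l\pm P_l'$. Each $G\in\mathcal G$ preserves Lebesgue measure and satisfies $(Ga)'h=\pm a'h$ on $\operatorname{supp}\Lambda$. Write $\bar g(a)$ for the average of $g(Ga)$ over $\mathcal G$, and put $g_{ij}(a)=a_ia_j$. Part (b) below adapts an argument from real phase retrieval (Fickus et al., 2014).

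**Lemma 13.** *(a) We have $\bar g_{ij}\equiv0$ exactly when no footprint contains both $i$ and $j$.*

*(b) For $a$ outside a finite union of proper subspaces, $(b'h)^2=(a'h)^2$ on $\operatorname{supp}\Lambda$ exactly when $b\in\mathcal Ga$.*

*Proof.* (a) We have $\bar g_{ij}(a)=\sum_l(a'P_le_i)(a'P_le_j)$, and the vectors $P_l'a$ vary independently. The sum therefore vanishes identically only if each term has a vanishing factor.

(b) Choose finitely many $h_1,h_2,\ldots\in\operatorname{supp}\Lambda$ whose matrices $h_nh_n'$ span all $hh'$ with $h\in\operatorname{supp}\Lambda$. These vectors span $\mathbb R^m$. For an index set $I$, let $W_I=\operatorname{span}\{h_n:n\in I\}$. Exclude $(W_I\cap W_{I^c})^\perp$ whenever $W_I\cap W_{I^c}\ne0$.

Given a solution $b$, let $I=\{n:b'h_n=a'h_n\}$. As linear forms, $b=a$ on $W_I$ and $b=-a$ on $W_{I^c}$. Hence $a$ vanishes on the intersection, and so $\mathbb R^m=W_I\oplus W_{I^c}$.

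Let $P,Q$ be the two projections. The identity $Phh'Q'=0$ holds for each $h_n$, and hence on $\operatorname{supp}\Lambda$. Thus $\operatorname{supp}\Lambda\subset W_I\cup W_{I^c}$, both spaces are sums of blocks, and $b=(P-Q)'a\in\mathcal Ga$. The converse is immediate. ∎

### A.2 Two-sided densities

Let $(X,Y)$ be nondegenerate and stable, with $Y\in\mathbb R^k$ two-sided and $X$ possibly absent. Let $p$ be the density of $Y$. Fix $s$, and let $f$ be the continuous density of the complex measure $\mathbb E[e^{is'X};Y\in\cdot\,]$.

For $T\ge1$, let $(X^T,Y^T)$ be the compound Poisson sum of the jumps with $|h_y|>T$. Define $p_T$ and $f_T$ like $p$ and $f$, but for the independent remainder $(X-X^T,Y-Y^T)$. Then $|f_T|\le p_T$, and
$$
p(y)=\mathbb E\,p_T(y-Y^T),\qquad f(y)=\mathbb E\big[e^{is'X^T}f_T(y-Y^T)\big].\tag{2}
$$
Fourier inversion shows that $p_T\to p$ and $f_T\to f$ uniformly as $T\to\infty$. The functions $p_1$ and $f_1$ are Schwartz functions. Indeed, their Fourier transforms decay rapidly, and the exponents have derivatives of polynomial growth because only jumps with $|h_y|\le1$ remain.

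Let $\eta_T$ be the Lévy measure of $Y$ restricted to $\{|h|>T\}$, and let $\eta=\eta_1$. Polynomial lower bounds on stable densities are classical; see Watanabe (2007). We need a uniform comparison as well.

**Lemma 14.** *There are $M,C$ such that, with $w(y)=(1+|y|)^{-M}$,*
$$
\eta^{*n}*w\le C^{n+1}p\qquad(n\ge0).\tag{3}
$$
*Consequently:*

*(a) $p\ge cw$, and $p(y+h)\le C(1+|h|)^Mp(y)$;*

*(b) $p(\lambda y)\le C_\lambda p(y)$ for each $\lambda>0$;*

*(c) $K(y):=f(y)/p(y)=\mathbb E[e^{is'X}\mid Y=y]$ has bounded derivatives of all orders.*

*Proof.* **A lower bound.** By two-sidedness, there are $J$ spherical caps of positive spectral mass for $Y$ such that any choice of $v_1,\dots,v_J$, one from each cap, has a fixed ball about $0$ in its convex hull. Every $y$ is then $\sum r_jv_j$ with $2\le r_j\le C(1+|y|)$. Varying the $r_j$ over short intervals shows that $\eta^{*J}$ gives a ball of fixed radius about $y$ mass at least $c(1+|y|)^{-J(1+\alpha)}$.

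Put $M=J(1+\alpha)$. Since $p_1$ is bounded below on some ball, $w\le Cp_1*\eta^{*J}$. By (2),
$$
(\delta_0+\eta)^{*k}*w\le Cp.\tag{4}
$$

**Reduction to $k$ jumps.** Let $\sigma_h$ be the uniform law on the segment $[0,h]$. If $g_1,\dots,g_\ell$ span $\mathbb R^k$, then
$$
\sigma_{g_1}*\dots*\sigma_{g_\ell}\le\ell^k\sum_{i_1<\dots<i_k}\sigma_{\ell g_{i_1}}*\dots*\sigma_{\ell g_{i_k}}.\tag{5}
$$
To see this, note that the left side has density at most $1/|\det g_I|$ for every basis $g_I$ among the $g_i$. By Carathéodory's theorem, each point of its support lies in $\ell\operatorname{conv}(0,g_I)$ for some such basis. On that simplex, the corresponding term on the right, including the factor $\ell^k$, has density $1/|\det g_I|$.

Integration in polar coordinates gives $\eta\le3\int\sigma_h\,\eta(dh)$. It also shows that $\int\sigma_{\ell h}\,\eta(dh)$ is at most $\ell^\alpha\eta$ outside the unit ball. Its mass inside that ball is at most $\|\eta\|$. Hence
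$$
\Big(\int\sigma_{\ell h}\,\eta(dh)\Big)*w\le C\ell^\alpha(\delta_0+\eta)*w,\qquad \sigma_{\ell e_i}*w\le(1+\ell)^Mw.
$$
Apply (5) to $h_1,\dots,h_n,e_1,\dots,e_k$, with $\ell=n+k$. Integrate against $\eta^{\otimes n}$ and convolve with $w$. Since $w\le C\sigma_{e_1}*\dots*\sigma_{e_k}*w$, and powers of $\ell$ are absorbed by $C^{n+1}$, we obtain
$$
\eta^{*n}*w\le C^{n+1}(\delta_0+\eta)^{*k}*w.
$$
Together with (4), this proves (3).

**Consequences.** By (2) and (3), $p(y)$ is comparable to $\mathbb Ew(y-Y^1)$. This gives (a). It also bounds every derivative of $p$ and $f$ by a multiple of $p$, which gives (c). Finally, the density of $Y/\lambda$ is a Schwartz function convolved with the compound Poisson law of intensity $\lambda^{-\alpha}\eta$, so (3) gives (b). ∎

### A.3 A maximum principle

We keep the notation of A.2. Call a sequence $(z_n)$ in $\mathbb R^k$ *direct* if, for some $T_n\to\infty$,
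$$
\liminf_n\frac{\mathbb P(|Y^{T_n}-z_n|<\varepsilon)}{p(z_n)}>0\qquad\text{for every }\varepsilon>0.\tag{6}
$$
Thus large jumps alone account for a fixed share of the density at $z_n$. The property passes to subsequences. It also survives lowering the thresholds, as long as they still tend to infinity, since the probability of an intermediate jump tends to zero independently of $Y^{T_n}$.

**Lemma 15.** *(a) If $(z_n)$ is direct and $\lambda>0$, then $(\lambda z_n)$ is direct.*

*(b) Every sequence $(y_n)$ has a subsequence for which there is a probability measure $\pi$ with*
$$
\limsup_n|K(y_n)|\le\int|K|\,d\pi,
$$
*and such that $(y_n-u)$ is direct for every $u\in\operatorname{supp}\pi$. If $(y_n-u_0)$ is direct for a given $u_0$, one can arrange that $u_0\in\operatorname{supp}\pi$.*

*Proof.* (a) Let $B_n$ be the ball in (6). Its probability is $e^{-\|\eta_{T_n}\|}\sum_j\eta_{T_n}^{*j}(B_n)/j!$. By (3),
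$$
\eta^{*j}(B_n)\le C_\varepsilon C^jp(z_n),
$$
so (6) remains true when the sum is truncated at a large fixed index. Now use $\eta_{\lambda T_n}^{*j}(\lambda B_n)=\lambda^{-\alpha j}\eta_{T_n}^{*j}(B_n)$ and Lemma 14(b).

(b) Reweight the law of the jumps with $|h_y|>1$ by $p_1(y_n-Y^1)/p(y_n)$. Call the resulting probability $Q_n$, and let $\mathcal N$ be the number of these jumps. Since $(1+|u|)p_1(u)\le Cw(u)$, inequality (3) gives
$$
\sup_n\mathbb E_{Q_n}\big[\mathcal N+|y_n-Y^1|\big]<\infty.
$$
Let $H_n(T)$ be the $Q_n$-expected number of jumps with $1<|h_y|\le T$. Along a subsequence, $H_n(T)\to H(T)$ for every integer $T$, where $H$ is bounded and nondecreasing. Choose $T_n\to\infty$ so slowly that $H_n(T_n)\to H(\infty)$. If $u_0$ is given, also keep $T_n$ below the thresholds that make $(y_n-u_0)$ direct.

The $Q_n$-probability of a jump with size in $(T,T_n]$ has upper limit at most $H(\infty)-H(T)$. In the absence of such a jump,
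$$
|y_n-Y^{T_n}|\le|y_n-Y^1|+\mathcal NT.
$$
Hence the $Q_n$-laws of $y_n-Y^{T_n}$ are tight. These laws are
$$
\pi_n(du)=\frac{p_{T_n}(u)}{p(y_n)}\,\mathbb P(y_n-Y^{T_n}\in du).
$$
Pass to a subsequence with weak limit $\pi$. By (2),
$$
|K(y_n)|\le\int\frac{|f_{T_n}|}{p_{T_n}}\,d\pi_n.
$$
The integrand is at most 1 and tends to $|K|$ locally uniformly, which proves the inequality.

Finally, $u\in\operatorname{supp}\pi$ exactly when $\liminf_n\pi_n(B)>0$ for every ball $B$ about $u$. Since $p_{T_n}\to p>0$, and $p(y_n)$ is comparable to $p(y_n-u)$, this is condition (6) for $z_n=y_n-u$ with the chosen thresholds. ∎

**Lemma 16.** *Let $\alpha>1$, and let $L_*\subset\mathbb R^k$ be a subspace. Suppose that $|K|$ is constant on every coset of $L_*$ on which it attains its supremum. Then $|K|$ is constant on every coset of $L_*$.*

*Proof.* Call a subspace $E$ *saturated* if $u\in E$ whenever $(x_n-u)$ is direct for some sequence $x_n\in E$. The whole space is saturated, and so is any intersection of saturated subspaces. Let $L$ be the smallest saturated subspace containing $L_*$.

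Fix a coset $y+L$, and let $\mathcal M$ be the set of maximisers of $|K|$ on it. Apply Lemma 15(b) to any maximising sequence in this coset. Saturation gives $\operatorname{supp}\pi\subset y+L$. The inequality in that lemma then forces
$$
\operatorname{supp}\pi\subset\mathcal M.\tag{7}
$$
In particular, $\mathcal M$ is nonempty.

The subspace $E=\{u\in L:\mathcal M+\mathbb Ru=\mathcal M\}$ contains $L_*$ by hypothesis. We show that it is saturated. Let $x_n\in E$, with $(x_n-u)$ direct. Then $u\in L$. For $y^*\in\mathcal M$ and $\lambda>0$, the sequence $y_n=y^*+\lambda x_n$ lies in $\mathcal M$. Moreover, $y_n-(y^*+\lambda u)$ is direct by Lemma 15(a). Lemma 15(b) and (7) give $y^*+\lambda u\in\mathcal M$.

Because $\alpha>1$, the functions $p$ and $f$ are entire, so $|K|^2$ is real analytic. Hence $y^*+\lambda u\in\mathcal M$ for all real $\lambda$, and $u\in E$.

Minimality now gives $E=L$, so $\mathcal M=y+L$. ∎

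### A.4 Proof of Theorem 3

Under (ii), the spaces $\ker U$ and $\ker V$ form a splitting, with $e_i\in\ker V$ for $i\in A$ and $e_j\in\ker U$ for $j\in B$. This gives (iii). Conversely, under (iii), let $U$ collect coordinates of those $P_l\mathbf Y$ whose footprints meet $A$, and let $V$ collect coordinates of the rest. This gives (ii).

Statement (ii) factorises the density, so it implies (i). The vector $\tilde{\mathbf Y}$ is two-sided and has the same blocks as $\mathbf Y$, so the equivalence with (iv) follows from the other equivalences. It remains to derive (ii) or (iii) from (i).

#### The case $\alpha<1$

Add independent symmetric $\alpha$-stable noise to each coordinate in $A\cup B$. This preserves (i) and makes the whole vector two-sided. It only enlarges $\operatorname{supp}\Lambda$, so (ii) for the new vector implies (ii) for the old one. By Lemma 14(a), we may therefore assume that the density $p$ of $\mathbf Y$ is positive everywhere.

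For $i\in A$ and $j\in B$, statement (i) gives $p\,\partial_i\partial_jp=\partial_ip\,\partial_jp$. In Fourier terms,
$$
\int\varphi(\rho)\,\varphi(\xi-\rho)\,g_{ij}(2\rho-\xi)\,d\rho=0\qquad(\xi\in\mathbb R^m).\tag{8}
$$
Take $a$ as in Lemma 13(b), with all $P_l'a\ne0$ and $\Lambda\{h:a'h=0\}=0$. Almost every $a$ qualifies. Concavity gives
$$
D(\rho):=\Psi(\rho)+\Psi(a-\rho)-\Psi(a)\ge(2-2^\alpha)\int\min\{|\rho'h|,|(a-\rho)'h|\}^\alpha\,\Lambda(dh).
$$
By Lemma 13(b), the zeros of $D$ are the distinct points $\rho_G=(a+Ga)/2$, for $G\in\mathcal G$.

Choose $\varepsilon>0$ so that $\Lambda$ restricted to $\{|a'h|\ge\varepsilon\}$ is nondegenerate. On that set, the minimum above equals $|u'h|$ when $\rho=\rho_G+u$ and $|u|\le\varepsilon/2$. Also $D(\rho)\ge c|\rho|^\alpha$ for large $\rho$. Hence
$$
D(\rho)\ge c\min_G|\rho-\rho_G|^\alpha.
$$

Put $\xi=Ra$ in (8), with $R\ge1$, and divide by $R^2\varphi(Ra)$. On the region nearest to $R\rho_G$, write $\rho=R\rho_G+u$. The integrand is bounded there by $C(1+|u|)^2e^{-c|u|^\alpha}$.

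Since $\kappa(x+\delta)-\kappa(x)$ is $O(|\delta|^\alpha)$ and tends to zero as $|x|\to\infty$,
$$
\psi(R\rho_G+u)+\psi(Ra-R\rho_G-u)-\psi(Ra)\longrightarrow\psi(-Gu).
$$
Dominated convergence turns (8) into
$$
(2\pi)^mp(0)\sum_{G\in\mathcal G}g_{ij}(Ga)=0.
$$
As $p(0)>0$, Lemma 13(a) gives (iii).

#### The case $\alpha>1$

Write $(X,Y,Z)=(\mathbf Y_A,\mathbf Y_C,\mathbf Y_B)$, with frequencies $(s,r,t)$, and let $p$ be the density of $Y\in\mathbb R^k$. Under linear changes of variables we push $\Lambda$ forward without renormalising it to the sphere. We prove (ii) by induction on $k$. The case $k=0$ is immediate.

**Step 1: the regression residuals are independent.** In this step, let $X$ and $Z$ be single coordinates of the two groups. Put $N(s,t)=\min_r\Psi(s,r,t)$, and let $f_{s,t}$ be the density of $\mathbb E[e^{isX+itZ};Y\in\cdot\,]$. Conditional independence gives $f_{s,t}=f_{s,0}f_{0,t}/p$. For fixed $(s,t)$ and $R\ge1$, Fourier inversion gives
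$$
\|f_{Rs,Rt}\|_\infty\le CR^ke^{-R^\alpha N(s,t)}.
$$
Let $\xi=(s,r,t)$ attain $N(s,t)$, and let $\zeta$ be standard normal in $\mathbb R^k$. Then
$$
\int e^{iRr'y}f_{Rs,Rt}(y)\,e^{-|y|^2/(2R^2)}\,dy
=\mathbb E\,\varphi\big(R\xi+(0,\zeta/R,0)\big)=(1+o(1))\,\varphi(R\xi).
$$
Indeed, the ratio of the integrand in the expectation to $\varphi(R\xi)$ has modulus at most 1 by minimality. It tends to 1 because the exponents differ by $O(R^{\alpha-2}|\zeta|+R^{-\alpha}|\zeta|^\alpha)$.

By Lemma 14(a), the left side has modulus at most $CR^{3k+M}e^{-R^\alpha(N(s,0)+N(0,t))}$. Therefore
$$
N(s,t)\ge N(s,0)+N(0,t).
$$
If $a=(1,r_1,0)$ and $b=(0,r_2,1)$ attain $N(1,0)$ and $N(0,1)$, it follows that
$$
\Psi(a+b)+\Psi(a-b)\ge2\Psi(a)+2\Psi(b).
$$
But $|x+z|^\alpha+|x-z|^\alpha<2|x|^\alpha+2|z|^\alpha$ unless $xz=0$; this is the Clarkson-type inequality used by Lamperti (1958). Hence $(a'h)(b'h)=0$ for $\Lambda$-almost every $h$.

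Return to vectors $X$ and $Z$. Add to each of their coordinates the linear function of $Y$ that minimises its scale. This affects neither (i) nor (ii). We may thus assume that, $\Lambda$-almost everywhere, $h_z\neq0$ implies $h_x=0$.

If $h_z\ne0$ also implies $h_y=0$ almost everywhere, then $Z$ is independent of $(X,Y)$ and (ii) holds. Otherwise, fix a coordinate of $Z$ for which this implication fails. In Steps 2 and 3, $Z$ denotes that coordinate.

**Step 2: removing the jumps of $Z$.** Let $\Lambda_*$ be the restriction of $\Lambda$ to $\{h_z\ne0\}$. Let $L_*\ne0$ be the smallest subspace containing $h_y$ for $\Lambda_*$-almost every $h$. We can write $Y=Y_\circ+Y_*$, where $(X,Y_\circ)$ and $(Y_*,Z)$ are independent, the latter has spectral measure $\Lambda_*$, and $Y_*\in L_*$.

By the normalisation in Step 1, the convex function $r\mapsto\int|r'h_y+th_z|^\alpha d\Lambda_*$ has zero gradient at $r=0$. Here we use that the rest of $\Lambda$ contributes zero gradient there, since $\alpha>1$. This function is therefore minimal at $0$, and
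$$
\int\kappa'(th_z)\,h_y\,d\Lambda_*=-iv_t\qquad\text{for a real vector }v_t\in L_*.
$$
The remainder $\kappa(x+\delta)-\kappa(x)-\delta\kappa'(x)$ is $O(|\delta|^\alpha)$ and tends to zero as $|x|\to\infty$. Hence, as $t\to\infty$,
$$
e^{-ir'v_t}\,\frac{\varphi(s,r,t)}{\varphi(0,0,t)}\longrightarrow\mathbb E\,e^{is'X+ir'Y_\circ},\tag{9}
$$
and the left side has modulus at most 1.

Fix $s$, and let $K(y)=\mathbb E[e^{is'X}\mid Y=y]$. For $\chi\in C_c^\infty$, conditional independence gives
$$
\mathbb E\big[e^{is'X+itZ}\chi(Y-v_t)\big]=\mathbb E\big[e^{itZ}K(Y)\chi(Y-v_t)\big].\tag{10}
$$
By Lemma 14(c), along a sequence $t\to\infty$, the functions $K(\cdot+v_t)$ converge locally uniformly, with all derivatives, to some $K_\infty$. The Fourier transforms of $\chi K(\cdot+v_t)$ then converge in $L^1$. Divide (10) by $\varphi(0,0,t)$, and apply Fourier inversion and (9) to both sides. We obtain
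$$
\mathbb E[e^{is'X}\mid Y_\circ]=K_\infty(Y_\circ),\qquad |K_\infty(y)|\le\sup_{y+L_*}|K|.\tag{11}
$$

**Step 3: $K$ is invariant along $L_*$.** Let $L_\circ$ be the span of the support of $Y_\circ$, so that $L_\circ+L_*=\mathbb R^k$. A nondegenerate stable density of index greater than 1 is positive everywhere (Taylor, 1967). Thus $Y_\circ$ and $Y_*$ have bounded, continuous, positive densities $p_\circ$ and $p_*$ on $L_\circ$ and $L_*$. By (11),
$$
K(y)=\frac{\int_{I_y}K_\infty(u)\,p_\circ(u)\,p_*(y-u)\,du}{\int_{I_y}p_\circ(u)\,p_*(y-u)\,du},\qquad I_y=L_\circ\cap(y+L_*).\tag{12}
$$
This holds for every $y$, because both sides are continuous. For the right side, note that $p_\circ$ is a Schwartz function convolved with a probability measure, so its restrictions to parallel affine subspaces vary continuously in $L^1$.

Suppose $|K|$ attains its supremum over $y+L_*$ at $y$. By (11) and (12), $K(y)$ is an average, with positive weights, of numbers of modulus at most $|K(y)|$. Hence $K_\infty\equiv K(y)$ on $I_y$. Since $I_y$ depends only on the coset, (12) shows that $K$ is constant on $y+L_*$.

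Lemma 16 now shows that $|K|$ is constant on every coset of $L_*$. The preceding paragraph therefore applies to every coset, and $K$ itself is invariant along $L_*$.

**Step 4: induction.** Step 3 holds for every $s$. Choose linear coordinates $(Y_{(1)},Y_{(2)})$ for $Y$ such that $Y_{(1)}$ has kernel $L_*$. The law of $X$ given $Y$ depends only on $Y_{(1)}$. With $Z$ again the whole group, (i) shows that $X$ and $(Y_{(2)},Z)$ are conditionally independent given $Y_{(1)}$.

The vector $Y_{(1)}$ is two-sided and has dimension less than $k$. The induction hypothesis gives independent $U$ and $V$, with $U$ linear in $(X,Y_{(1)})$ and $V$ linear in $(Y,Z)$, which together form an invertible transform. This is (ii). ∎

### A.5 Proofs for Section 3

*Proof of Theorem 6.* We use the duplication of variables of Ginibre (1970). A related fourth-moment inequality for lattices is due to Regev and Stephens-Davidowitz (2017).

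Let $\xi,\xi^*$ be independent with density proportional to $e^{-\Psi}$, and write $\xi=a+b$ and $\xi^*=a-b$. For continuous real $g$ of polynomial growth, put $\mathcal Q(g)=\mathbb E[g(a)g(b)]$. Then
$$
\operatorname{Cov}(\xi_i^2,\xi_j^2)=8\,\mathcal Q(g_{ij}).
$$
Let $\Phi(a)\in L^2(\nu)$ be the function $h\mapsto1-\cos a'h$. The map $\Phi$ is continuous, $\|\Phi(a)\|^2\le2\Psi(a)$, and
$$
\Psi(a+b)+\Psi(a-b)=2\Psi(a)+2\Psi(b)-2\langle\Phi(a),\Phi(b)\rangle.
$$
Let $\mu_g$ be the image of $g\,e^{-2\Psi}da$ under $\Phi$. The inner product above is nonnegative, so we may expand its exponential termwise:
$$
\mathcal Q(g)=c\sum_{n\ge0}\frac{2^n}{n!}\Big\|\int x^{\otimes n}\mu_g(dx)\Big\|^2\ge0.\tag{13}
$$
The measure $|\mu_g|$ has all exponential moments. If $\mathcal Q(g)=0$, the Fourier transform of $\mu_g$ therefore vanishes. Thus $\mathcal Q(g)=0$ exactly when $\mu_g=0$.

By invariance, $\mu_g=\mu_{\bar g}$, so $\bar g=0$ implies $\mu_g=0$. Conversely, suppose $\mu_g=0$. Let $O$ be the open set where $\bar g>0$, with the exceptional subspaces of Lemma 13(b) and their images under $\mathcal G$ removed. The equality $\Phi(a)=\Phi(b)$ means that $(a'h)^2=(b'h)^2$ on $\operatorname{supp}\Lambda$. Hence $\Phi^{-1}(\Phi(O))=O$, and $\Phi(O)$ is $\sigma$-compact. It follows that
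$$
\int_O\bar g\,e^{-2\Psi}=\mu_g(\Phi(O))=0,
$$
so $O$ is empty. The same applies to $-g$, and so $\bar g\equiv0$. Lemma 13(a) completes the proof. ∎

*Proof of Theorem 8.* **Signal.** Let $N_i$ be the neighbourhood of $i$, and let $S\supset N_i\cup\{i\}$. We claim that
$$
\theta^S_{ij}\ge\theta_{ij}\quad(j\in N_i),\qquad\theta^S_{ij}=0\quad(j\in S\setminus(N_i\cup\{i\})).\tag{14}
$$
Let $\tilde p$ be the density with characteristic function $e^{-\Psi}$, and let $\tilde p_S$ be its marginal. The vector $\xi$ of Definition 5 has characteristic function $\tilde p_S/\tilde p_S(0)$.

The block factorisation writes $\tilde p$ as a function of $y_{N_i\cup\{i\}}$ times a function free of $y_i$. Thus $\partial_i\log\tilde p_S=\partial_i\log\tilde p$ near $0$. Moreover,
$$
\mathbb E\xi_i^2=-\partial_i^2\log\tilde p_S(0),\qquad
\operatorname{Cov}(\xi_i^2,\xi_j^2)=\partial_i^2\partial_j^2\log\tilde p_S(0)+2\big(\partial_i\partial_j\log\tilde p_S(0)\big)^2.
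$$
These two quantities are therefore the same for $S$ as for the full vector.

Next, (13) with $g(a)=\sin(a'x)\sin(ta_j)$ gives
$$
\tfrac12\big(\tilde p(x+te_j)+\tilde p(x-te_j)\big)\ge\tilde p(x)\,\tilde p(te_j)/\tilde p(0).
$$
Integrating over $x\in\mathbb R^{S^c}$ gives $\tilde p_S(te_j)/\tilde p_S(0)\ge\tilde p(te_j)/\tilde p(0)$. Letting $t\to0$ shows that $\mathbb E\xi_j^2$ is no larger for $S$ than for the full vector. With Theorem 6, this proves (14).

**Noise.** Slabs in $\mathbb R^d$ have VC dimension $O(d)$. Apply the uniform deviation bound for VC classes (Devroye and Lugosi, 2001, Chapters 2–4) and a union bound over supports. With probability at least $1-\delta$, the empirical distribution functions behind $\hat q_+$ and all $\hat q(u)$ with $|\operatorname{supp}u|\le2\Delta+1$ have uniform error at most
$$
\epsilon=C\sqrt{(\Delta\log m+\log(1/\delta))/n},
$$
where $C$ is absolute. Up to scale, all these variables have the same law, with positive density at its median. For $\epsilon\le1/4$, the errors in $\log\hat q(u)$ and $\hat\gamma$ are thus at most $C_\alpha\epsilon$. The logarithm of the ratio of integrals in (1) then has error at most $(4d+8)C_\alpha\epsilon$.

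The derivative of $\log c_d(\gamma)$ is the second difference, with step 2, of $k(x)=x(\log\Gamma)'(x\gamma)$ at $d,d+2,d+4$. Since
$$
0\le k''(x)=\gamma\sum_{l\ge1}\frac{2l}{(l+x\gamma)^3}\le\frac2x,
$$
this derivative lies in $[0,4]$. Every $\log(1+\hat\theta^S_{ij})$ used by the algorithm therefore has error at most $C_\alpha\Delta\epsilon$. Under the stated sample size, this is less than $\omega/2$.

**Selection.** By (14), a candidate $N\supset N_i$ is admissible. Any other candidate fails the test with $T=N_i\setminus N$. Hence $N_i$ is the unique smallest admissible set. ∎

### A.6 Proofs for Section 5

*Proof of Corollary 11.* The network is the union of the complete graphs on the footprints. Stack bases of the row spaces of the $P_l$ into an invertible matrix. A nonzero term of its determinant matches each coordinate $i$ with a row whose $i$th entry is nonzero. Let $D_i$ be the footprint of that row's block. Then $i\in D_i$, and every footprint occurs.

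Conversely, let $W$ have unit diagonal, entries $W_{ij}=1/m$ for $j\in D_i\setminus\{i\}$, and zeros elsewhere. It is invertible by diagonal dominance. If $\varepsilon$ has i.i.d. two-sided stable coordinates, then $W^{-1}\varepsilon$ is two-sided with footprints $D_1,\dots,D_m$.

Without triangles, each $D_i$ contributes at most one edge. ∎

*Proof of Corollary 12.* For finite $F\subset\mathbb Z^D$, let $\mathcal H_F$ be the span of $(Y_t)_{t\in F}$. Identify each block of $\mathbf Y_F$ with the span of the coordinates of $P_l\mathbf Y_F$. The blocks are then the indecomposable independent summands of $\mathcal H_F$.

Put $N_0=N\cup\{0\}$, and take $F\supset N_0$. Let $\mathcal U$ be the sum of the blocks whose footprints contain $0$, and let $\mathcal V$ be the sum of the others. Theorem 3 gives $\mathcal U\subset\mathcal H_{N_0}$, so
$$
\mathcal H_{N_0}=\mathcal U\oplus(\mathcal V\cap\mathcal H_{N_0}).
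$$
The second summand does not involve $Y_0$. Hence the blocks whose footprints contain $0$ are the same for all $F\supset N_0$. By stationarity, the corresponding statement holds at every site.

Choose one such block, and a nonzero element $\sum_sc_sY_s$ of it. The translates of the block have distinct footprints, and any finite number of them are blocks of a common $\mathcal H_F$. They are therefore independent, which proves the i.i.d. claim.

If $c_s\ne0$, translation by $-s$ gives a block whose footprint contains $0$. That footprint lies in $N_0$, which proves the claim about the support. ∎
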